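# Non-Convergence and Doubly Exponential Complexity of a Distributed Primal-Dual Interior-Point Method Using Min-Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed primal-dual interior-point method of Annergren, Khoshfetrat Pakazad, Hansson and Wahlberg, the agents obtain the perturbation parameter from the smallest local duality gap. We ask whether this choice preserves convergence when the search directions are exact, and show that it does not. On a linear program with five variables, the iterates can converge to a non-optimal point. The construction also shows that long-step primal-dual affine scaling can fail for every step fraction in $(0,1)$. On a loosely coupled convex quadratic program with $m$ constraints and polynomial encoding length, the method needs $2^{2^{\Omega(m)}}$ iterations, even from a point on the central path. For a suitable step fraction, exchanging the minimum for a maximum turns this doubly exponential iteration count into a polynomial one.

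## 1 Introduction

We consider convex quadratic programs
$$
\begin{aligned}\text{minimize}\quad&\tfrac12x^THx+c^Tx,\\ \text{subject to}\quad&Gx\succeq b,\end{aligned}\tag{1}
$$
where $H$ is positive semidefinite and $G$ has $m$ rows and full column rank. The problem is shared by $m$ agents. Each agent holds one constraint and some terms of the objective function.

Annergren et al. [1] proposed a distributed primal-dual interior-point method for a class of problems that contains (1). The directions are computed by the alternating direction method of multipliers (ADMM). Each agent then performs a line search on its own residual, and the network takes the smallest of the resulting steps. An agent can reduce its duality gap only if the perturbation parameter $\mu$ is below that gap. Accordingly, $\mu$ is set to a fraction of the *smallest* local gap, which is found by min-consensus. A centralized method would use the average.

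The method with exact directions [1, Algorithm 4] is presented as inheriting the convergence properties of its centralized counterpart. The convergence analysis in [1], however, concerns an inexact variant with further safeguards. The later message-passing method [2] collects the residuals at a root agent. To our knowledge, the effect of the minimum has not been studied.

When one gap is much smaller than the others, the direction is close to the primal-dual affine scaling direction. That direction gives polynomial algorithms with very short steps [3], or with steps controlled by a potential function [4]. Kojima, Megiddo and Mizuno [5] gave convergent step size rules for primal-dual methods that use neither a neighborhood nor a potential function.

More is known about *primal* affine scaling. It converges when the step is at most $2/3$ of the distance to the boundary [6], and Mascarenhas [7] showed that it can fail for the fraction $0.999$. Failure is also known for a corrector method [8] and on nonconvex problems [9]. Chaotic behavior of a different, Dikin-type primal-dual direction is studied in [10].

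Regarding complexity, Megiddo and Shub [11] showed that trajectories started near the boundary can visit all vertices of a Klee–Minty cube. For path-following methods, lower bounds that are exponential in the dimension require exponentially many constraints [12] or exponentially long data [13]. We know of no doubly exponential lower bound for an interior-point method.

### Contribution

We prove three results.

- The method of [1], with the step size parameters used there, can converge to a non-optimal point of a linear program (Theorem 1). With the usual fraction-to-the-boundary rule, this happens for *every* fraction. In particular, primal-dual affine scaling has no counterpart of the safe fraction $2/3$.
- The method can need $2^{2^{\Omega(m)}}$ iterations on a quadratic program of polynomial size (Theorem 2). This holds for all starting points in a neighborhood of a point on the central path. Enumerating all $2^m$ active sets would be faster.
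- The minimum is the cause. With max-consensus and a step fraction of order $1/\sqrt{\log m}$, the method is polynomial (Theorem 3). Theorems 1 and 2 also cover that fraction.

All results concern exact arithmetic and strictly feasible starting points.

### Outline

Section 2 describes the method. Sections 3 and 4 present the two negative results, and Section 5 treats max-consensus. Conclusions are given in Section 6. The proofs for Sections 3 and 4 are completed in Appendices A and B.

### Notation

Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The superscript $(l)$ denotes the $l$th iterate. For a quantity such as $\eta_0$ or $W$, its value after one step is written $\eta_0^{\rm new}$ or $W^{\rm new}$.

## 2 The Distributed Primal-Dual Interior-Point Method

A point $z=(x,s,\lambda)$ is *strictly feasible* if $s=Gx-b\succ0$, $\lambda\succ0$ and $Hx+c=G^T\lambda$. The local gap of agent $j$ is $\eta_j=s_j\lambda_j$. Given $\mu\ge0$, the primal-dual direction is the unique solution of
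$$
\Delta s=G\Delta x,\qquad H\Delta x=G^T\Delta\lambda,\qquad \lambda_j\Delta s_j+s_j\Delta\lambda_j=\mu-\eta_j\quad\text{for all }j.\tag{2}
$$
The relative changes $p_j=\Delta s_j/s_j$ and $q_j=\Delta\lambda_j/\lambda_j$ satisfy
$$
p_j+q_j=\frac{\mu}{\eta_j}-1,\qquad\sum_j\eta_jp_jq_j=\Delta x^TH\Delta x\ge0.\tag{3}
$$
After a step of size $\alpha$, the local gap is
$$
\eta_j(\alpha)=\eta_j(1+\alpha p_j)(1+\alpha q_j)=(1-\alpha)\eta_j+\alpha\mu+\alpha^2\eta_jp_jq_j.\tag{4}
$$

**Algorithm 1 (Min-Consensus Method).** Given a strictly feasible $z$, $t,\beta\in(0,1)$, $\gamma\in(0,1/4]$ and $\kappa\in[0,1/2]$, repeat:

1. Set $\mu=\kappa\min_j\eta_j$.
2. Solve (2).
3. Each agent computes $\alpha_j$ by one of two rules, the same for all agents.
   - *Rule S:* $\alpha_j=t/\max\{1,-p_j,-q_j\}$.
   - *Rule B:* start from $\alpha_j=t/\max\{1,-q_j\}$ and multiply by $\beta$ until $1+\alpha_jp_j>0$.
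4. Each agent multiplies $\alpha_j$ by $\beta$ until $\eta_j(\alpha_j)\le(1-\gamma\alpha_j)\eta_j$.
5. Set $\alpha=\min_j\alpha_j$ and replace $z$ by $z+\alpha\Delta z$.

Rule S is the usual fraction-to-the-boundary rule. Rule B is the backtracking rule of [1, Section 4.2], where $t=0.99$, $\kappa=\sigma/m$ with $\sigma\in(0,1)$, and $\beta=0.5$ in the experiments. For $\kappa=0$, Algorithm 1 with Rule S is the long-step primal-dual affine scaling method.

**Remark 1.** *In [1] the agents keep local copies of the variables, tied together by consistency constraints. Initialize the copies consistently, and choose the consistency multipliers to cancel the local dual residuals. The initial condition that [1] imposes on these multipliers is then $Hx+c=G^T\lambda$. All equations except complementarity are affine, so they remain satisfied after exact Newton steps. The direction reduces to (2), and the residual norm of agent $j$ is $\eta_j$. Hence Algorithm 1 with Rule B produces the iterates of [1, Algorithm 4] with exact directions.*

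Let $t_0=t$ for Rule S and $t_0=\min\{t,\beta\}$ for Rule B. The *path* of the algorithm is the polygonal curve through its iterates. All points on it are strictly feasible.

**Lemma 1.** *Algorithm 1 has the following properties.*

*(a) Every $\eta_j$ is nonincreasing along the path, and $\eta_j(\alpha)\le(1-(1-\kappa)\alpha/2)^2\eta_j$. Step 4 never changes $\alpha_j$.*

*(b) Along a step, or any part of one, no $s_j$ or $\lambda_j$ increases by more than a factor $2$.*

*(c) $t_0/\max_j\max\{1,-p_j,-q_j\}\le\alpha\le t$, and $1+\alpha q_j\ge1-t$ for all $j$.*

*Proof.* For step sizes up to the one found in Step 3, the factors $1+\alpha p_j$ and $1+\alpha q_j$ are positive. Their sum is at most $2-(1-\kappa)\alpha$. This gives (b), and the bound in (a) follows from the inequality of arithmetic and geometric means. That bound is at most $(1-\alpha/4)\eta_j$, so the test in Step 4 is passed.

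The derivative of $\eta_j(\alpha)/\eta_j$ is
$$p_j(1+\alpha q_j)+q_j(1+\alpha p_j)=p_j+q_j+2\alpha p_jq_j.$$
The left side is negative if $p_j,q_j<0$. Otherwise $p_jq_j\le0$, and the right side is negative.

For (c), note that if Rule B backtracks, then $\alpha_j\ge\beta/(-p_j)$. The rest is immediate from the rules. ∎

## 3 Convergence to a Non-Optimal Point

Consider the linear program with five variables and eleven constraints
$$
\begin{aligned}\text{minimize}\quad&2(x_1+\dots+x_5),\\ \text{subject to}\quad&-1\le x_i\le1,\quad i=1,\dots,5,\\&h^Tx\ge h^Tx^*,\end{aligned}\tag{5}
$$
where $x^*=(0,0,0,0,\tfrac12)$.

**Theorem 1.** *Let $\kappa\in[0,1/2]$. Use either Rule S with any $t\in(0,1)$, or Rule B with*
$$
1-t^2<\beta^{4k}<(1+t)(1-\beta)\quad\text{for some integer }k\ge1.\tag{6}
$$
*Then there are $h\in\mathbb R^5$ and a strictly feasible starting point such that $x^*$ is not optimal for (5) and the iterates of Algorithm 1 satisfy $x^{(l)}\to x^*$.*

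Condition (6) holds for $t=0.99$, $\beta=0.5$ and $k=1$. The proof is given in Appendix A.

The idea is as follows. We make the slack of the last constraint vanish to fourth order as the iterates approach $x^*$. At that order, the slack depends on the individual step sizes and not only on their sum. We choose $h$ so that, when short and long steps alternate, the slack alternately rises and falls. The agent that holds this constraint is then blocked by its multiplier and by its slack in turn, and it selects exactly those short and long steps. Its gap tends to zero, which removes the centering for all agents, and the step sizes are summable.

**Remark 2.** *The starting points in Theorem 1 lie on a stable manifold, and we do not claim that they have positive measure. The next result holds on a set of starting points with nonempty interior relative to the strictly feasible set.*

## 4 A Doubly Exponential Number of Iterations

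Let $n\ge2$, $\delta=1/\lceil12/t_0\rceil$, $a_i=(2/\delta)^{i-1}$ and $x_0=0$. Consider
$$
\begin{aligned}\underset{x,\,r}{\text{minimize}}\quad&\tfrac12r^2-\sum_{i=1}^na_ix_i,\\ \text{subject to}\quad&\delta x_{i-1}\le x_i\le1-\delta x_{i-1},\quad i=1,\dots,n,\\&r\ge x_n.\end{aligned}\tag{7}
$$
There are $m=2n+1$ constraints, and each variable appears in at most four of them. The first $2n$ constraints define a Klee–Minty cube. The use of a parametric cost to traverse such a cube follows Murty [14] and Gärtner et al. [15].

We give the last constraint the index $0$, so that dual feasibility yields $\lambda_0=r$. Let $W$ be the sum of the $2n$ local gaps of the cube, and define
$$
W_*=2^{-n-12}\delta^4,\qquad\theta=\frac{t_0^2}{256\log(1/(1-t))}.
$$

**Theorem 2.** *Use either rule, and let $\kappa\le1/m$, $m\ge72/\theta$ and $R\ge(64ma_n^2/W_*)^{1/\theta}$. Start Algorithm 1 on (7) at any strictly feasible point with $R^2\le\eta_j\le2R^2$ for all $j$. Then at least*
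$$
\left(1+t_0^2/4\right)^{2^{n-2}}\tag{8}
$$
*iterations are needed to bring the objective function within $1$ of its optimal value.*

The admissible starting points include the point on the central path where all gaps equal $3R^2/2$. They also include the point with $x_i=1/2$ and $r=5R/4$ at which the two multipliers of each level $i$ sum to $6R^2$. For fixed $t$ and $\beta$ we can take $R=2^{O(n)}$. The problem and the latter point then have encoding length $O(n^2)$.

The theorem rests on two lemmas, which are proved in Appendix B. The first describes what happens once the gaps are unbalanced. The constraints $x_1\ge0$ and $x_1\le1$ then exchange activity $2^{n-2}$ times. Each exchange takes a number of steps proportional to the logarithm of the inverse gaps of these constraints. Each of those steps reduces the product of the two gaps by a constant factor. The lengths of the exchanges therefore grow geometrically.

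**Lemma 2.** *Let $n\ge2$ and $\kappa\in[0,1/2]$. If an iterate satisfies $\lambda_0\ge2a_n$ and $W\le W_*$, then the number of further iterations needed to reach $\lambda_0\le a_n$ is at least (8).*

The second lemma says that the algorithm creates the required imbalance by itself.

**Lemma 3.** *Under the assumptions of Theorem 2, the starting point has $r\ge2a_n$. If some iterate has $r<2a_n$, then the iterate preceding the first such one satisfies $W\le W_*$.*

*Proof of Theorem 2.* The point $(x,r)=(0,0)$ is feasible, so the optimal value is at most $0$. If $r\ge a_n$, the objective function is at least $a_n^2/2-2a_n>1$. The algorithm must therefore reach $r<a_n$, and Lemmas 3 and 2 give the bound. ∎

**Remark 3.** *The constants have not been optimized. For the parameters in [1], the threshold $72/\theta$ is about $3.4\cdot10^5$, but it is needed only in Lemma 3. Lemma 2 holds for every $n\ge2$. It also holds, with the same proof, for the linear program obtained from (7) by deleting $r$ and replacing the last constraint by $x_n\le2$. Thus, from unbalanced starting points, reducing the duality gap below $1$ takes doubly exponentially many iterations on linear programs as well.*

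## 5 Replacing the Minimum by the Maximum

Let $\nu=\max_j\eta_j$, which costs the same to compute as the minimum.

**Algorithm 2 (Max-Consensus Method).** Run Algorithm 1 with Rule S, with $\mu=\kappa\nu$ in Step 1, and with the test $\eta_j(\alpha_j)\le(1-\gamma\alpha_j)\nu$ in Step 4.

By Lemma 1(a), this weaker test would leave the iterates of Algorithm 1 unchanged. The only effective difference between the algorithms is therefore the choice of $\mu$.

**Theorem 3.** *Let $\kappa\in(0,1/2]$, $L=2+\log m$, $t=1/(2\sqrt L)$ and $c_0=\min\{\kappa^2/4,\ \min_j\eta_j^{(0)}/\nu^{(0)}\}$. On every problem (1), each iteration of Algorithm 2 satisfies*
$$
\nu^{\rm new}\le\Big(1-\frac{\beta\gamma c_0}{2\kappa mL}\Big)\nu.
$$

*Proof.* If $p_jq_j\le0$, the test holds for all step sizes in $[0,1]$ by (4). Otherwise $\eta_j(\cdot)$ is convex, and the test holds on $[0,\alpha_j]$. Hence $\nu^{\rm new}\le(1-\gamma\alpha)\nu$, and it remains to bound $\alpha$ from below.

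For an index set $B$, let $\eta_B=\sum_{j\in B}\eta_j$. We show by induction that
$$
\eta_B\ge c_0|B|^2\nu/m\quad\text{for all }B.\tag{9}
$$
This holds initially. If it holds at the current iterate, then the $k$th smallest gap is at least $c_0k\nu/m$. Consequently
$$
E:=\sum_j\frac{(\mu-\eta_j)^2}{\eta_j}\le\mu^2\sum_j\frac1{\eta_j}+m\nu\le\frac{\kappa^2mL\nu}{c_0}.\tag{10}
$$

Fix $B$ with $|B|=k$. Both factors in (4) are at least $1-t$, so (9) is preserved if $(1-t)^2\eta_B\ge c_0k^2\nu/m$. Assume the opposite inequality. Then $\eta_B\le k\mu/2$, and $D:=k\mu-\eta_B\ge k\mu/2$. We have the two bounds
$$
\eta_B^{\rm new}\ge\eta_B+\alpha D-\alpha^2E/4,\qquad\eta_B^{\rm new}\ge(1-t^2)\eta_B+(1-t)\alpha D.
$$
The first follows from (3) and (4), since $\sum_{j\in B}\eta_jp_jq_j\ge-\sum_{j\notin B}\eta_jp_jq_j\ge-E/4$. The second holds because two numbers that are at least $1-t$ and have sum $S$ have product at least $(1-t)(S-1+t)$.

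If $\alpha\le4D/E$, the first bound gives $\eta_B^{\rm new}\ge\eta_B$. Otherwise (10) and $(1-t)^3\ge1/4$ give
$$
(1-t)\alpha D\ge\frac{(1-t)k^2\mu^2}{E}\ge\frac{(1-t)c_0k^2\nu}{mL}\ge\frac{(1-t)^3\eta_B}{L}\ge t^2\eta_B,
$$
and the second bound gives the same conclusion. Since $\nu^{\rm new}\le\nu$, this proves (9).

By (3), $\sum_j\eta_j(p_j^2+q_j^2)\le E$. Together with (9) and (10), this gives $|p_j|,|q_j|\le\kappa m\sqrt L/c_0$. Hence Step 3 returns $\alpha_j\ge c_0/(2\kappa mL)$. By (4), the test is passed by every step size in $[0,1]$ that is at most $\nu/E$, and $\nu/E\ge c_0/(2\kappa mL)$. Therefore $\alpha\ge\beta c_0/(2\kappa mL)$. ∎

Take this $t$, Rule S and $\kappa=\sigma/m$ with fixed $\sigma$. Then $\theta\ge t/512$, so Theorem 2 applies for large $m$, with $\log R$ polynomial in $m$. On the same problem and from the same starting point, Algorithm 1 needs $2^{2^{\Omega(m)}}$ iterations. Algorithm 2 reaches a duality gap of $\epsilon$ in $O(m^2\log m\,\log(mR/\epsilon))$ iterations.

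## 6 Conclusion

Requiring every agent to decrease its own gap forces the perturbation parameter below the smallest local gap. We have shown that the resulting method can converge to a non-optimal point and can take doubly exponentially many iterations from the central path. Neither effect is due to errors in the ADMM directions. Measuring progress against the largest gap gives a polynomial method with the same communication pattern.

Our results do not address the safeguarded inexact variant [1, Algorithm 6]. We also leave open whether Algorithm 1 converges from almost every starting point.

## Appendix A: Proof of Theorem 1

We introduce scaled coordinates near $x^*$, find a fixed point of two scaled steps, and show that a true orbit converges to it. The expansion below is of the type used in Butcher's analysis of Runge–Kutta methods. Scaled limit dynamics also underlie the primal example in [7].

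### A.1 The Direction in Scaled Coordinates

Give the last constraint in (5) the index $0$. By dual feasibility, the multipliers of the slacks $1+x_i$ and $1-x_i$ can be written as $v_i+1-h_i\lambda_0/2$ and $v_i-1+h_i\lambda_0/2$. A feasible point is thus an affine function of $y=(x,v)\in\mathbb R^{10}$ and $\lambda_0$. Let $y^*=(x^*,v^*)$ with $v^*=(2,3,4,5,2)$, and let $\ell(y)=h^Tx$.

Let $F(y)\in\mathbb R^{10}$ be the gaps of the ten bounds when $\lambda_0=0$. This map is quadratic and does not depend on $h$. With $J=F'(y^*)$, define the commutative product $u*u'=J^{-1}F''[u,u']$ and the vectors
$$
e_1=-J^{-1}F(y^*),\quad e_2=e_1*e_1,\quad e_3=e_1*e_2,\quad e_4=e_1*e_3,\quad e_5=e_2*e_2.
$$

**Lemma 4.** *The $x$-parts of $e_1,\dots,e_5$ are linearly independent, and the $x$-part of $e_2$ is positive.*

*Proof.* The map $F$ splits into five blocks, and we omit the block index. Up to an invertible linear transformation, a block is $(x+v,\,1+xv)$. With $D=v-x>0$ we get
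$$
e_1=(d_x,d_v)=\frac{(x^2-1,\ 1-v^2)}{D},\qquad u*u'=\frac{u_xu'_v+u_vu'_x}{D}\,(1,-1).
$$
Put $f=2d_xd_v/D>0$ and $k=(d_v-d_x)/D$. The $x$-components of $e_1,\dots,e_5$ are
$$d_x,\quad f,\quad fk,\quad fk^2,\quad-2f^2/D.$$
Hence the $x$-component of $e_4-e_5-e_2$ is $f\big((v+x)^2/(v-x)^2-1\big)$. It vanishes in the first four blocks and not in the fifth.

In the first four blocks the values $k=2/v^2-1$ are distinct, and the $x$-components of $e_1,\dots,e_4$ are
$$v^{-1}\big(-1,\ 1-k,\ (1-k)k,\ (1-k)k^2\big).$$
The entries in parentheses are polynomials in $k$ of degrees $0,1,2,3$, so this $4\times4$ matrix is nonsingular. ∎

We can therefore prescribe $\ell(e_1),\dots,\ell(e_5)$ freely. We require
$$\ell(e_1)=\ell(e_2)=\ell(e_3)=0,$$
and choose the remaining two values, not both zero, in Section A.2. The $x$-part of $-e_2$ is then a feasible descent direction at $x^*$. Hence $x^*$ is not optimal.

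Near $(y^*,0)$ the smallest gap is $\eta_0$, so $\mu=\kappa s_0\lambda_0$. Solving the ten equations in (2) that belong to the bounds gives
$$
\Delta y=X(y)+N(y,\lambda_0)\Delta\lambda_0+O(\lambda_0),\qquad X=-(F')^{-1}F,\tag{11}
$$
where $N$ and the remainder are analytic. The vector $N^*=N(y^*,0)$ solves these equations with zero right side and $\Delta\lambda_0=1$. Its $x_i$-component is
$$h_i\Big/\Big(\frac{v_i^*+1}{1+x_i^*}+\frac{v_i^*-1}{1-x_i^*}\Big).$$
Thus $M:=\ell(N^*)>0$.

We represent points, redundantly, by $\xi=(\varepsilon,A,\zeta,\omega)\in\mathbb R\times\mathbb R^3\times\mathbb R^{10}\times\mathbb R$ through
$$
y=y^*-\varepsilon A_1e_1-\varepsilon^2A_2e_2-\varepsilon^3A_3e_3+\varepsilon^4\zeta,\qquad\lambda_0=\varepsilon^4\omega/M.
$$
Then $s_0=\varepsilon^4\ell(\zeta)$. Below, $O(\varepsilon^i)$ denotes $\varepsilon^i$ times a function that is analytic in $\xi$, including at $\varepsilon=0$.

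With $u=y-y^*$, the vector $X$ solves $X+u*X=e_1-u-\frac12u*u$. Comparing powers of $\varepsilon$ gives
$$
\begin{aligned}X={}&e_1+\varepsilon A_1(e_1+e_2)+\varepsilon^2\big[(\tfrac12A_1^2+A_2)e_2+(A_1^2+A_2)e_3\big]\\&+\varepsilon^3\big[(\tfrac12A_1^3+A_1A_2+A_3)e_3+Pe_4+Qe_5\big]+O(\varepsilon^4),\end{aligned}\tag{12}
$$
where
$$
P(A)=A_1^3+A_1A_2+A_3,\qquad Q(A)=A_1A_2.
$$
Let $g(A)=P(A)\ell(e_4)+Q(A)\ell(e_5)$. Applying $\ell$ to (11) yields
$$\varepsilon^4\ell(\zeta)p_0=\varepsilon^3(g+O(\varepsilon))+\varepsilon^4(\omega+O(\varepsilon))q_0.$$
Since $p_0+q_0=\kappa-1$, we obtain, whenever $\ell(\zeta)+\omega>0$,
$$
\varepsilon p_0=\pi+O(\varepsilon),\qquad\varepsilon q_0=-\pi+O(\varepsilon),\qquad\pi=\frac{g(A)}{\ell(\zeta)+\omega}.\tag{13}
$$
By (11)–(13), a step of size $\alpha=\varepsilon a$ is represented by keeping $\varepsilon$ and setting
$$
\begin{aligned}A^{\rm new}&=A-a\,(1,\ A_1,\ A_1^2+A_2)+O(\varepsilon),\\ \zeta^{\rm new}&=\zeta+a\,\big(Pe_4+Qe_5-\omega\pi N^*/M\big)+O(\varepsilon),\\ \omega^{\rm new}&=\omega\,(1-a\pi+O(\varepsilon)).\end{aligned}\tag{14}
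$$

### A.2 A Self-Similar Pair of Steps

Define $\rho$, $t'$ and $\omega^*$ as follows.

- For Rule S, let $\rho=(1-t^2)^{1/4}$, $t'=t$ and $\omega^*=1$.
- For Rule B, let $\rho=\beta^k$, $t'=1-\rho^4/(1+t)$ and $\omega^*=0$. Condition (6) says that $\beta<t'<t$.

In both cases
$$
(1+t)(1-t')=\rho^4,\qquad(1-t)(1+t')\omega^*=\rho^4\omega^*.\tag{15}
$$

Let $a\in(0,1-\rho)$ and $a'=1-\rho-a$. At $\varepsilon=0$, apply the first line of (14) with $a$ and then with $a'$, giving $A\mapsto A'\mapsto A''$. The equations $A_i''=\rho^iA_i$, $i=1,2,3$, are triangular. They have a unique solution $A$, which is polynomial in $a$. At $a=0$ it is
$$
A_1=1,\qquad A_2=\frac1{1+\rho},\qquad A_3=\frac{1+A_2}{1+\rho+\rho^2}.
$$
The derivatives of $P$ and $Q$ in the direction $(1,A_1,A_1^2+A_2)$ are $5A_1^2+2A_2$ and $A_1^2+A_2$. Hence
$$
\begin{aligned}P(A)Q(A')-P(A')Q(A)&=a\big[A_2(5+2A_2)-(1+A_2+A_3)(1+A_2)\big]+O(a^2)\\&=-a\,\frac{(1-\rho)^2}{1+\rho+\rho^2}+O(a^2).\end{aligned}
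$$
Fix a small $a>0$ for which this determinant is nonzero. We can then choose $\ell(e_4)$ and $\ell(e_5)$, and thereby $h$, so that
$$
g(A)=\frac{(1+\omega^*)\,t}{a},\qquad g(A')=-\frac{\big(1+t+(1-t)\omega^*\big)\,t'}{a'}.\tag{16}
$$

Now define a map $\Phi$ on the coordinates $\xi$ by three operations:

1. Take a step of size $-t/q_0$.
2. Take a step of size $-t/p_0$ for Rule S, or of size $\varepsilon a'$ for Rule B.
3. Replace $(\varepsilon,A_i,\zeta,\omega)$ by $(\rho\varepsilon,\rho^{-i}A_i,\rho^{-4}\zeta,\rho^{-4}\omega)$. This does not change the represented point.

We claim that $\Phi$ has a fixed point $\xi^*=(0,A,\zeta^*,\omega^*)$. Let $V$ and $V'$ be the increments of $\zeta$ in (14) at $\varepsilon=0$ for the data
$$(a,\ A,\ \omega^*,\ \pi=t/a)\qquad\text{and}\qquad(a',\ A',\ (1-t)\omega^*,\ \pi=-t'/a'),$$
respectively. By (16), $\ell(V)=t$ and $\ell(V')=-(1+t)t'$. Put $\zeta^*=(V+V')/(\rho^4-1)$. By (15), $\ell(\zeta^*)=1$, and so $\ell(\zeta^*+V)=1+t$.

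With these values, (13) does give $\pi=t/a$ in the first step and $\pi=-t'/a'$ in the second. The scaled step sizes are therefore $a$ and $a'$. Together with (15), this shows that $\Phi(\xi^*)=\xi^*$. All denominators are nonzero at $\xi^*$, so $\Phi$ is analytic near $\xi^*$.

### A.3 An Orbit of the Algorithm

We need a form of the stable manifold theorem. The proof is the standard sequence-space argument, cf. [16].

**Lemma 5.** *Let $\Phi$ be continuously differentiable near a fixed point $\xi^*$, and let $T=\Phi'(\xi^*)$. Let $\Pi$ be a surjective linear map with $\Pi T=T_0\Pi$, where $T_0$ has spectral radius less than $1$. For every neighborhood $U$ of $\xi^*$ and every $\vartheta$ close enough to $\Pi\xi^*$, there is an orbit $(\xi_l)$ of $\Phi$ in $U$ with $\Pi\xi_0=\vartheta$.*

*Proof.* Assume that $\xi^*=0$. Let $P_s$ and $P_u$ be the spectral projections of $T$ for the eigenvalues of modulus less than $1$ and at least $1$. Choose $\varrho<1$ above the spectral radius of $TP_s$, and equip sequences with the norm $\sup_l\varrho^{-l}\|\xi_l\|$. The map
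$$(\xi_l)\mapsto\big(\Pi\xi_0,\ (\xi_{l+1}-\Phi(\xi_l))_l\big)$$
is continuously differentiable near $0$.

Its derivative at $0$ is surjective. Indeed, $\xi_{l+1}-T\xi_l=f_l$ is solved in this space by
$$
\xi_l=T^lP_su+\sum_{i<l}T^{l-1-i}P_sf_i-\sum_{i\ge l}T^{l-1-i}P_uf_i
$$
for any $u$, where negative powers are taken on the range of $P_u$. Moreover, $\Pi P_u=T_0^i\Pi T^{-i}P_u\to0$ as $i\to\infty$. Thus $\Pi P_s=\Pi$ is surjective, and $u$ can be chosen to give any value of $\Pi\xi_0$.

By Graves' theorem [17], a continuously differentiable map between Banach spaces whose derivative at a point is surjective maps neighborhoods of that point onto neighborhoods of its image. Hence $(\vartheta,0)$ is attained by a sequence of small norm. ∎

For Rule S, take $\Pi\xi=\varepsilon$ and $T_0=\rho$, and prescribe a small $\varepsilon_0>0$.

For Rule B, take $\Pi\xi=(\varepsilon,\omega)$. Since $\omega^*=0$, (14) gives
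$$T_0=\operatorname{diag}\big(\rho,\ (1-t)(1+t')/\rho^4\big).$$
The second entry is less than $1$ because $t'<t$. Prescribe a small $\omega_0>0$ and $\varepsilon_0=t\beta^i/a'$ with $i$ a large integer.

In both cases Lemma 5 gives an orbit that stays arbitrarily close to $\xi^*$ and has $\varepsilon_l=\rho^l\varepsilon_0$. Along it, $\omega$ and $\ell(\zeta)$ are positive. The represented points, including the intermediate ones, are therefore strictly feasible and converge to $(y^*,0)$.

It remains to check that Algorithm 1 takes these steps. The directions are bounded, and the slacks and multipliers of the ten bounds are bounded away from zero. Their agents therefore propose step sizes that are bounded away from zero, and agent $0$ determines the step.

In the first step of each pair, $p_0>0$ and $q_0<-1$, so both rules give $-t/q_0$. In the second step, $q_0>0$ and $p_0<-1$, so Rule S gives $-t/p_0$. The trial steps of Rule B are then $t,t\beta,t\beta^2,\dots$, and $\varepsilon_la'=t\beta^{i+kl}$ is one of them. For this trial step, $1+\alpha p_0$ is close to $1-t'>0$. For the preceding one it is close to $1-t'/\beta<0$. Hence Rule B selects $\varepsilon_la'$. Step 4 has no effect by Lemma 1(a). This proves Theorem 1. ∎

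## Appendix B: Proofs of Lemmas 2 and 3

Let $s_i^-=x_i-\delta x_{i-1}$ and $s_i^+=1-\delta x_{i-1}-x_i$, with multipliers $\lambda_i^\pm$ and gaps $\eta_i^\pm$. Feasible points satisfy $0\le x_i\le1$ and $1-2\delta\le s_i^-+s_i^+\le1$, where $\delta\le t_0/12$. Define
$$
u_i=\frac{\lambda_i^--\lambda_i^+}{a_i},\qquad v_i=\frac{\lambda_i^-+\lambda_i^+}{a_i}.
$$
Dual feasibility with respect to $x$ reads
$$
u_n=\lambda_0/a_n-1,\qquad u_i=2v_{i+1}-1\quad(i<n).\tag{17}
$$
Since $\min\{\lambda_i^-,\lambda_i^+\}(s_i^-+s_i^+)\le W$, we also have
$$
0\le v_i-|u_i|\le4W.\tag{18}
$$

### B.1 Proof of Lemma 2

By Lemma 1(a), $W\le W_*$ on the rest of the path. Suppose that the path reaches $\lambda_0\le a_n$, since otherwise there is nothing to prove.

*Step 1: the path contains many windows.* Let $\tau(u)=2|u|-1$. By (17) and (18), $|u_i-\tau(u_{i+1})|\le8W_*$. Since $\tau$ has Lipschitz constant $2$,
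$$|u_1-\tau^{n-1}(u_n)|\le2^{n+2}W_*\le1/2.$$
The iterated map $\tau^{n-1}$ takes the values $1$ and $-1$ alternately at the points $k2^{2-n}$, $k=0,\dots,2^{n-2}$. Along the path, $u_n$ moves continuously from at least $1$ to at most $0$.

The path therefore contains $2^{n-2}$ disjoint pieces on which $|u_1|\le\delta$ and $u_1$ moves from $\delta$ to $-\delta$ or conversely. We call these pieces *windows*.

*Step 2: in a window, every agent outside level 1 has a nearly constant variable.* Fix a window and let $\delta_i=\delta+2^{i+2}W_*\le2\delta$. We claim that there are integers $k_i$, with $k_1=0$ and $k_i$ odd for $i\ge2$, such that
$$|2^{i-1}u_i-k_i|\le\delta_i\quad\text{throughout the window.}$$
This holds for $i=1$. If it holds for some $i<n$, then $2^iv_{i+1}=2^{i-1}(1+u_i)$ is within $\delta_i$ of $k'=2^{i-1}+k_i$. This integer is odd, and it is positive since $v_{i+1}>0$. By (18), $2^i|u_{i+1}|$ is within $\delta_{i+1}$ of $k'$. Hence $u_{i+1}$ does not change sign, and the claim holds with $k_{i+1}=\pm k'$.

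It follows that, at each level $i\ge2$, the same multiplier is the larger one throughout the window. It equals $a_i(v_i+|u_i|)/2$, so it lies in $a_i2^{1-i}\big[|k_i|-2\delta,\ |k_i|+2\delta\big]$. In particular it is at least $1/2$. Its slack is thus at most $2W_*$, and the other slack at level $i$ lies in $[1-4\delta,1]$. Similarly, $2^{n-1}\lambda_0/a_n$ stays within $2\delta$ of a positive odd integer.

Thus every agent outside level 1 has a slack or a multiplier whose largest and smallest values in the window have ratio at most $1/(1-4\delta)\le1+t_0/2$.

*Step 3: every step in a window reduces the gaps at level 1.* Let $\Lambda=-\log(\eta_1^-\eta_1^+)$, which is nondecreasing along the path. Consider a step that lies entirely in a window. If $\alpha\ge t_0/2$, then $\Lambda$ increases by at least $t_0/2$, by Lemma 1(a).

If $\alpha<t_0/2$, then by Lemma 1(c) some agent $j$ has $\alpha\min\{p_j,q_j\}=-f$ with $f\ge t_0$. Since $-1\le p_j+q_j\le0$, we get
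$$t_0/2<f-\alpha\le\alpha\max\{p_j,q_j\}\le f.$$
Both variables of this agent change by a relative amount greater than $t_0/2$. By Step 2, the agent belongs to level 1. Its gap is multiplied by at most $1-f^2\le e^{-t_0^2}$.

In either case, $\Lambda$ increases by at least $t_0^2/2$.

*Step 4: windows are long.* Let $\Lambda$ be evaluated at the beginning of a window that contains $K$ complete steps. By symmetry, assume that $u_1$ moves from $\delta$ to $-\delta$. Recall that $a_1=1$ and $s_1^-+s_1^+=1$.

At the beginning, $\lambda_1^-\ge\delta$. Hence $s_1^-\le W_*/\delta\le1/2$, and
$$
s_1^-\lambda_1^+=\frac{e^{-\Lambda}}{\lambda_1^-s_1^+}\le\frac{2e^{-\Lambda}}{\delta}.
$$
At the end, $\lambda_1^+\ge\delta$ and $s_1^-\ge1/2$, so $s_1^-\lambda_1^+\ge\delta/2$. The window consists of at most $K+2$ steps or parts of steps. Lemma 1(b) therefore gives $4^{K+2}\ge\delta^2e^\Lambda/4$. Since $\Lambda\ge2\log(1/W_*)\ge4\log(64/\delta^2)$, we obtain
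$$
K\ge\frac{\Lambda-\log(64/\delta^2)}{\log4}\ge\frac{3\Lambda}{4\log4}\ge\frac\Lambda2.
$$

By Steps 3 and 4, each window multiplies $\Lambda$ by at least $1+t_0^2/4$. Initially $\Lambda/2\ge1+t_0^2/4$. The number of steps in the last window alone is therefore at least (8). ∎

### B.2 Proof of Lemma 3

Note that $\theta\le1/256$, $m\ge16$, $a_n\ge m$ and $R\ge(64ma_n^2)^{256}$. We follow the ratio $\psi=W/\eta_0$, where $\eta_0=r(r-x_n)$. Initially $\psi\le2m$. By Lemma 1(a), $\eta_0\le2R^2$ at all iterates, so $r\le2R$. Sums over $\mathcal C$ run over the $2n$ constraints of the cube.

*Step 1: a recursion for $\psi$.* Consider an iterate with $r\ge2a_n$. The equation of agent $0$ in (2) gives
$$
\Delta r=-d+\frac{r}{2r-x_n}\,\Delta x_n,\qquad d=\frac{\eta_0-\mu}{2r-x_n}\in[0,r/2].\tag{19}
$$
Put $Z=\Delta x_n\Delta r$ and $\phi=(1-\alpha/2)^2$. We have $\Delta s_0\Delta\lambda_0=(\Delta r)^2-Z$. By (3),
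$$Z=\sum_{\mathcal C}\eta_jp_jq_j\le W/4.$$
Since $2n\mu\le W/m$, (4) gives
$$
W^{\rm new}/W\le\phi+\alpha/m-\alpha^2(1/4-Z/W).\tag{20}
$$

Both endpoints of the step are feasible, so $|\alpha\Delta x_n|\le1$. By (19), $(\alpha\Delta r)^2\ge\alpha^2d^2-\alpha r$. Also,
$$d^2\ge\frac{\eta_0(\eta_0-2\mu)}{4r^2}\ge\Big(1-\frac1r\Big)\frac{\eta_0}4-\frac\mu2,\qquad r\le\frac{3\eta_0}{2r}.$$
Inserting these bounds in (4), and using $r\ge2m$, yields
$$
\eta_0^{\rm new}\ge(\phi-2\alpha/r)\eta_0-\alpha^2Z\ge(\phi-\alpha/m)\eta_0-\alpha^2Z.
$$
If $Z\le\eta_0/m$, then $\eta_0^{\rm new}/\eta_0\ge\phi-2\alpha/m$, and this lower bound lies in $[1/8,1]$. Combining it with (20) gives
$$
\eta_0^{\rm new}\ge\eta_0/8,\qquad\log\psi^{\rm new}\le\log\psi+24\alpha/m-\alpha^2(1/4-Z/W).\tag{21}
$$

*Step 2: the first steps are long.* Call an iterate *early* if $\underline\eta:=\min_j\eta_j\ge R^{3/2}$. Such an iterate has $r\ge R^{3/4}\ge2a_n$ and $\underline\eta\ge4r$.

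Let $p=(p_j)_{j\in\mathcal C}$. From $2\Delta x_i=\Delta s_i^--\Delta s_i^+$ we get $|\Delta x_i|\le\|p\|/2$. Dual feasibility and (19) then give
$$
\Big|\sum_{\mathcal C}\eta_jp_j\Big|=\Big|r\Delta x_n-\sum_ia_i\Delta x_i\Big|\le r\|p\|,\qquad-Z\le r\|p\|/4.
$$
Multiply the first identity in (3) by $\eta_jp_j$ and sum over $\mathcal C$. Since $\mu\le\underline\eta/m$, this gives
$$
\underline\eta\,\|p\|^2\le\mu\sum_{\mathcal C}p_j-\sum_{\mathcal C}\eta_jp_j-Z\le\Big(\frac{\underline\eta}{\sqrt m}+\frac{5r}4\Big)\|p\|.
$$
Hence $\|p\|\le1$. It follows that $p_j\ge-1$ and $q_j\ge-2$ on $\mathcal C$. Moreover $|\Delta x_n|\le1/2$, and (19) gives $|\Delta r|\le r$ and $p_0,q_0\ge-1$.

By Lemma 1(c), $\alpha\ge t_0/2$, and every gap is multiplied by at least $(1-t)^2$. Finally, $Z\le r/2\le\min\{W/8,\ \eta_0/m\}$. Thus (21) holds at an early iterate, and its last term is at most $-t_0^2/32$.

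Consequently, the iterates $l=0,\dots,l_0$ are early, where
$$l_0=\Big\lfloor\frac{\log R}{4\log(1/(1-t))}\Big\rfloor.$$
The last terms in (21) for these $l_0+1$ steps sum to at most $-2\theta\log R$. Iterate $l_0+1$ has $\eta_0\ge R^{3/2}/8$, so it still satisfies $r\ge2a_n$.

*Step 3: the imbalance persists.* Let $l\ge l_0+1$, and suppose that $r\ge2a_n$ at all iterates up to $l$. Then $\eta_0^{(l)}\ge1$. By Lemma 1(a), the first $l$ step sizes sum to at most $\frac{16}{15}\log(2R^2)\le3\log R$.

If (21) holds for these $l$ steps, then
$$
\psi^{(l)}\le2mR^{72/m-2\theta}\le2mR^{-\theta}\le4/m.\tag{22}
$$
This implies $Z\le W/4\le\eta_0/m$ at iterate $l$, so (21) holds for the next step as well. By induction, (21) and (22) hold for all such $l$.

Suppose now that iterate $l+1$ is the first with $r<2a_n$. Then $\eta_0^{(l)}\le8\eta_0^{(l+1)}\le32a_n^2$. By (22),
$$
W^{(l)}\le64ma_n^2R^{-\theta}\le W_*.\qquad∎
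$$

## References

[1] M. Annergren, S. Khoshfetrat Pakazad, A. Hansson and B. Wahlberg. A distributed primal-dual interior-point method for loosely coupled problems using ADMM. arXiv:1406.2192, 2014.

[2] S. Khoshfetrat Pakazad, A. Hansson and M. S. Andersen. Distributed primal-dual interior-point methods for solving loosely coupled problems using message passing. arXiv:1502.06384, 2015.

[3] R. D. C. Monteiro, I. Adler and M. G. C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.* 15, 1990.

[4] S. Mizuno and A. Nagasawa. A primal-dual affine-scaling potential-reduction algorithm for linear programming. *Math. Program.* 62, 1993.

[5] M. Kojima, N. Megiddo and S. Mizuno. Theoretical convergence of large-step primal-dual interior point algorithms for linear programming. *Math. Program.* 59, 1993.

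[6] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.* 5, 1995.

[7] W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM J. Optim.* 7, 1997.

[8] C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. *Appl. Numer. Math.* 59, 2009.

[9] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.* 88, 2000.

[10] H. Bruin, R. Fokkink, G. Gu and K. Roos. On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108, 2014.

[11] N. Megiddo and M. Shub. Boundary behavior of interior point algorithms in linear programming. *Math. Oper. Res.* 14, 1989.

[12] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.* 113, 2008.

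[13] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2, 2018.

[14] K. G. Murty. Computational complexity of parametric linear programming. *Math. Program.* 19, 1980.

[15] B. Gärtner, C. Helbling, Y. Ota and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

[16] M. C. Irwin. On the stable manifold theorem. *Bull. London Math. Soc.* 2, 1970.

[17] L. M. Graves. Some mapping theorems. *Duke Math. J.* 17, 1950.
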